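# A Short Proof of the Convergence of Batch Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

This paper gives a short proof of the two convergence theorems stated by Reddy and Vidyasagar for Batch Stochastic Gradient Descent (BSGD), one for noisy gradients and one for noisy finite differences. The components to be updated may be chosen by any adapted rule, provided that the step sizes received by each component have an infinite sum. The proof uses only Taylor's theorem and Doob's convergence theorem. Its main step is one deterministic inequality, which shows that the iterates cannot keep leaving a neighborhood of a limit point. The proof also closes a gap, because the original argument depends on an inequality that is false even for quadratic functions.

## 1 Introduction

### 1.1 Brief Literature Review

Let $J:\mathbb R^n\to\mathbb R$ be smooth and strongly convex, with minimizer $0$. At time $t$, BSGD picks a set $S(t)\subseteq[n]=\{1,\dots,n\}$ and sets

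$$\theta_{t+1}=\theta_t+B_ty_{t+1},\qquad B_t=\operatorname{diag}(\beta_{t,1},\dots,\beta_{t,n}),\qquad \beta_{t,i}=\beta_tI_{\{i\in S(t)\}}.\tag{1}$$

The direction is either a noisy negative gradient,

$$y_{t+1}=-\nabla J(\theta_t)+\xi_{t+1},\tag{2}$$

or a noisy Kiefer–Wolfowitz difference quotient,

$$y_{t+1,i}=\frac{[J(\theta_t-c_te_i)+\xi^-_{t+1,i}]-[J(\theta_t+c_te_i)+\xi^+_{t+1,i}]}{2c_t}.\tag{3}$$

Reddy and Vidyasagar [1] state that, under the usual conditions on the noise and the step sizes, $\theta_t\to0$ almost surely whenever $\sum_t\beta_{t,i}=\infty$ for every $i$. Their proofs of both boundedness and convergence use the claim [1, Lemma 1(ii)] that

$$\sum_{i\in S}\theta_i[\nabla J(\theta)]_i\ \ge\ \underline c\sum_{i\in S}\theta_i^2\qquad\text{for all }S\subseteq[n],\tag{4}$$

where $\underline c>0$ is the modulus of convexity. Section 4 shows that (4) is false.

Related stochastic results allow nonconvex $J$ but restrict the choice of $S(t)$. The later version [2] of [1] requires the conditional mean of the search direction to be the full negative gradient, up to a bias that is summable against the step sizes. The general almost sure theorem of Leluc and Portier [3] requires the selection probabilities of all components to stay above a positive constant. Neither covers, for example, a deterministic schedule that stays on one component for longer and longer stretches. Karandikar and Vidyasagar [4] allow general schedules for $\ell_\infty$-contractions, a property that strong convexity does not provide.

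For noise-free relaxation methods, an arbitrary order of updating is a classical subject, known as *free steering*. See Schechter [5], Ortega and Rheinboldt [6, Chapter 14], and Kiwiel [7]. The idea of using convexity to confine the iterates near a limit point is one that I recall from that theory, and I do not claim it as new. The probabilistic tools are also standard. The function $J$ serves as a Lyapunov function in [2, 3], a convergent noise series is combined with a pathwise argument in [3], and the normalization in Lemma 2 below is that of Robbins and Siegmund [8].

### 1.2 Contributions of the Present Paper

Both theorems of [1] are proved here under their original hypotheses. I know of no earlier valid proof in this generality.

The difficulty is as follows. The usual descent estimate gives $\sum_t\beta_{t,i}[\nabla J(\theta_t)]_i^2<\infty$. Hence each partial derivative is small infinitely often, but different partial derivatives might be small at different times. Lemma 1 overcomes this by showing first that the iterates converge. It is a form of the free-steering argument that tolerates vanishing step sizes and errors whose sum converges only conditionally. It never compares the update frequencies of different components.

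The argument in [1] uses a matrix representation of the gradient, separate norm and componentwise recursions for each theorem, and four applications of the Robbins–Siegmund theorem. Here one descent inequality and one exit-time inequality serve both theorems, and neither lemma of [1] is invoked. The conclusion is also stronger: where [1] asserts boundedness, the iterates in fact converge.

## 2 Convergence Theorems for BSGD

The setting is that of [1]. The norm is Euclidean. The function $J$ is $C^2$, has its minimum $J(0)=0$ at the origin, and satisfies

$$\underline c\,I_n\le\nabla^2J(\theta)\le\bar c\,I_n\quad\text{for all }\theta,\qquad 0<\underline c\le\bar c<\infty.\tag{5}$$

The step sizes $\beta_t\ge0$ and the increments $c_t>0$ are deterministic. When (3) is used, put $\xi_{t+1}=(\xi^-_{t+1}-\xi^+_{t+1})/2$. The processes $\theta_t$, $S(t)$ and $\xi_t$ are adapted to a filtration $\{\mathcal F_t\}$, and $E_t$ denotes conditional expectation given $\mathcal F_t$. For some constant $d$ and all $t$,

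$$E_t\,\xi_{t+1}=0,\qquad E_t\|\xi_{t+1}\|^2\le d(1+\|\theta_t\|^2)\quad\text{a.s.}\tag{6}$$

**Theorem 1.** *Let $\theta_t$ be generated by (1) and (2), with $\sum_t\beta_t^2<\infty$. Then almost surely $\{\theta_t\}$ converges, and in particular is bounded. The limit is almost surely $0$ if*

$$\sum_{t=0}^\infty\beta_{t,i}=\infty\quad\text{a.s., for every }i\in[n].\tag{7}$$

**Theorem 2.** *Let $\theta_t$ be generated by (1) and (3), with*

$$\sum_{t=0}^\infty\beta_tc_t<\infty,\qquad\sum_{t=0}^\infty(\beta_t/c_t)^2<\infty.\tag{8}$$

*Then almost surely $\{\theta_t\}$ converges, and in particular is bounded. The limit is almost surely $0$ if (7) holds.*

## 3 Proofs

Throughout, write

$$g_t=\nabla J(\theta_t),\qquad q_t=\langle g_t,B_tg_t\rangle=\sum_{i=1}^n\beta_{t,i}\,g_{t,i}^2\ge0.$$

### 3.1 Preliminaries on Convex Functions

By (5) and Taylor's theorem, for all $x,h\in\mathbb R^n$,

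$$\frac{\underline c}{2}\|h\|^2\le J(x+h)-J(x)-\langle\nabla J(x),h\rangle\le\frac{\bar c}{2}\|h\|^2.\tag{9}$$

Since $\nabla J(0)=0$, this gives $J(\theta)\ge\underline c\|\theta\|^2/2$, and the mean value inequality gives $\|\nabla J(\theta)\|\le\bar c\|\theta\|$. Hence there is a constant $C$ such that

$$1+\|\theta\|^2+\|\nabla J(\theta)\|^2\le C(1+J(\theta))\quad\text{for all }\theta.\tag{10}$$

The first lemma is deterministic.

**Lemma 1.** *Let $\theta_{t+1}=\theta_t-B_tg_t+w_t$, where $B_t$ is diagonal with entries $\beta_{t,i}\ge0$. Suppose that*

$$\text{the sequence }J(\theta_t)\text{ and the two series }\sum_tq_t,\ \sum_tw_t\text{ all converge.}\tag{11}$$

*Then $\theta_t$ converges to a point $x$, and $[\nabla J(x)]_i=0$ for each $i$ such that $\sum_t\beta_{t,i}=\infty$.*

*Proof.* By (10) and (11), $\{\theta_t\}$ is bounded. Let $x$ be a limit point, so that $J(\theta_t)\to J(x)$, and put $v=\nabla J(x)$. For every sufficiently small $r>0$,

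$$\|\theta_k-x\|<r\quad\Longrightarrow\quad|v_i|\le2|g_{k,i}|\ \text{ for all }i.\tag{12}$$

Indeed, the inequality is trivial if $v_i=0$, and follows from the continuity of $\nabla J$ if $v_i\ne0$.

Fix such an $r$, and suppose that $\|\theta_t-x\|\ge r$ infinitely often. Given $s$ with $\|\theta_s-x\|<r$, let $t>s$ be the first later time with $\|\theta_t-x\|\ge r$. For $s\le k<t$, (12) gives $\langle v,B_kg_k\rangle\le2q_k$. Apply the lower bound in (9), and then sum the recursion from $s$ to $t-1$:

$$\begin{aligned}
\frac{\underline c}{2}r^2&\le J(\theta_t)-J(x)-\langle v,\theta_t-x\rangle\\
&\le[J(\theta_t)-J(x)]-\langle v,\theta_s-x\rangle+2\sum_{k=s}^{t-1}q_k-\Big\langle v,\sum_{k=s}^{t-1}w_k\Big\rangle.
\end{aligned}\tag{13}$$

Let $s\to\infty$ along a subsequence on which $\theta_s\to x$. All four terms on the right tend to zero, the last two by the Cauchy criterion. This is a contradiction. Since $r$ can be arbitrarily small, $\theta_t\to x$.

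Now (12) applies to all $k$ from some time $T$ onward. Therefore

$$v_i^2\sum_{k\ge T}\beta_{k,i}\le4\sum_{k\ge T}q_k<\infty,$$

which forces $v_i=0$ whenever $\sum_k\beta_{k,i}=\infty$. $\square$

### 3.2 Proof of Theorem 1

It remains to check that (11) holds almost surely. The only convergence result needed is Doob's theorem [9, Chapters 11–12]: *a supermartingale that is bounded in $L^1$ converges almost surely to a finite limit.* It applies to nonnegative supermartingales. It also applies to martingales whose increments have summable second moments, since these are bounded in $L^2$ by the orthogonality of the increments.

**Lemma 2.** *Let $\theta_{t+1}=\theta_t-B_tg_t+b_t+m_{t+1}$, where all processes are adapted, $B_t$ is as in (1), and $E_t\,m_{t+1}=0$. Suppose that, for a deterministic summable sequence $\{a_t\}$,*

$$\beta_t^2\le a_t,\qquad\|b_t\|\le a_t,\qquad E_t\|m_{t+1}\|^2\le a_t(1+\|\theta_t\|^2).\tag{14}$$

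*Then (11) holds almost surely, with $w_t=b_t+m_{t+1}$.*

*Proof.* By conditioning on the events $\{\|\theta_0\|\le N\}\in\mathcal F_0$, one may assume that $\theta_0$ is bounded. Then every $\theta_t$ is square integrable, by induction.

Put $V_t=1+J(\theta_t)$. The upper bound in (9) gives

$$\begin{aligned}
E_tV_{t+1}&\le V_t-q_t+\langle g_t,b_t\rangle+\frac{3\bar c}{2}\left(\beta_t^2\|g_t\|^2+\|b_t\|^2+E_t\|m_{t+1}\|^2\right)\\
&\le(1+Ka_t)V_t-q_t
\end{aligned}\tag{15}$$

for a constant $K$. The second line uses (10), (14), the inequality $\|g_t\|\le1+\|g_t\|^2$, and the boundedness of $\{a_t\}$.

The products $P_t=\prod_{k<t}(1+Ka_k)$ increase to a finite limit $P_\infty$. By (15) and $q_k\ge0$,

$$Z_t=\frac1{P_t}\Big(V_t+\sum_{k<t}q_k\Big)$$

is a nonnegative supermartingale. Thus $V_t+\sum_{k<t}q_k$ converges almost surely. The nondecreasing sums $\sum_{k<t}q_k$ are then bounded, so they converge, and hence so does $V_t$.

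Moreover, $EV_t\le P_\infty EZ_t\le P_\infty EV_0$. By (10) and (14),

$$\sum_tE\|m_{t+1}\|^2\le CP_\infty\,EV_0\sum_ta_t<\infty.$$

So $\sum_tm_{t+1}$ converges almost surely, by Doob's theorem applied to each component. Finally, $\sum_tb_t$ converges absolutely. $\square$

*Proof of Theorem 1.* Lemma 2 applies with

$$b_t=0,\qquad m_{t+1}=B_t\xi_{t+1},\qquad a_t=(1+d)\beta_t^2.$$

Lemma 1 then shows that almost every sample path converges to some point $x$. Under (7) it also gives $\nabla J(x)=0$, so $x=0$. $\square$

### 3.3 Proof of Theorem 2

*Proof.* Apply (9) with $x=\theta_t$ and $h=\pm c_te_i$. Both remainders lie in $[0,\bar c\,c_t^2/2]$. Subtracting the two expansions turns (3) into

$$y_{t+1}=-g_t+\rho_t+\xi_{t+1}/c_t,\qquad|\rho_{t,i}|\le\bar c\,c_t/4,$$

where $\rho_t$ is $\mathcal F_t$-measurable. Hence (14) holds with

$$b_t=B_t\rho_t,\qquad m_{t+1}=B_t\xi_{t+1}/c_t,\qquad a_t=\beta_t^2+\sqrt n\,\bar c\,\beta_tc_t+d(\beta_t/c_t)^2.$$

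The sequence $\{a_t\}$ is summable by (8), because $\beta_t^2=(\beta_tc_t)(\beta_t/c_t)$ and $\beta_t/c_t$ is bounded. Lemmas 2 and 1 now give the conclusion, as for Theorem 1. $\square$

## 4 A Counterexample to Inequality (4)

This section is not needed for the proofs. On $\mathbb R^2$, let

$$J(u,z)=u^2+uz+z^2.$$

The Hessian has eigenvalues $1$ and $3$, so (5) holds. At $(u,z)=(1,-3)$ the first partial derivative is $-1$. For $S=\{1\}$, the left side of (4) therefore equals $-1$, while the right side is positive.

A noise-free update of the first component moves this point to $(1+\beta,-3)$. The squared norm *increases* by $2\beta+\beta^2$, so the second-order bound on its growth used in [1] fails as well. In contrast, $J$ changes by $-\beta+\beta^2$, in agreement with (15).

More generally, (4) fails for $J(\theta)=\theta^\top A\theta$ whenever the positive definite matrix $A$ has an off-diagonal entry $A_{ij}\ne0$. With $S=\{i\}$ and $\theta=e_i-(2A_{ii}/A_{ij})e_j$, its left side equals $-2A_{ii}<0$. This includes the objective in the numerical experiments of [1].

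## 5 Conclusions

Both convergence theorems of [1] are true as stated, although inequality (4) is not. A standard descent estimate yields the three limits in (11). Inequality (13) then forces the iterates to converge, whatever the order of updating. The divergence condition (7) is needed only at the last step, to identify the limit as the minimizer.
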